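# The Approximation Threshold of the Production-Transportation Problem with Symmetric or Separable Concave Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The production-transportation problem (*PTP*) asks for supplies and shipments that minimize a concave production cost plus a linear transportation cost. Hochbaum and Hong asked for an efficient heuristic for the general case, and noted that none was known even for symmetric and separable production costs. We give algorithms under either assumption and prove that their guarantees are best possible. Costs are nonnegative, the number of sources is arbitrary, and no metric or Monge property is assumed.

With every symmetric concave cost law $G$ we associate an explicit number $\rho(G)\in[1,\infty]$. The law is applied to the production shares, with the sources counted in blocks whose size is part of the input. Every ratio below $\rho(G)$ is *NP*-hard. Every ratio above it is achieved in polynomial time if the demands are polynomially bounded, or if $G$ is positive and satisfies a Hölder condition. One algorithm serves all laws: it builds a list of candidate plans without consulting the cost function. For separable costs we obtain the exact threshold with arbitrary demands. The algorithms extend to capacitated networks, where the symmetric case uses randomization.

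**Keywords:** production-transportation problem, concave minimization, approximation threshold, majorization, supermodularity

&nbsp;

Exact algorithms for the production-transportation problem are efficient when there are few sources. Tuy, Dan and Ghannadan [TDG93] treated two sources. Hochbaum and Hong [HH93] treated any fixed number of sources under the Monge property, and Tuy, Ghannadan, Migdalas and Värbrand [TGMV96] removed that assumption. For arbitrarily many sources, Hochbaum and Hong proved *NP*-hardness by a reduction from set cover and asked for a heuristic. We take this as the question of what can be guaranteed in polynomial time.

For separable costs a good deal is known. The problem reduces to facility location [HMM03, MS12], which has logarithmic guarantees [Hoc82, You00], also with capacities [BKP01]. Sharper results concern set cover instances, in which every shipment is either free or forbidden. There Cardinal and Dumeunier [CD08] bound the ratio of the greedy algorithm for the cost $\sum_i\varphi(x_i)$ by $\max_s \varphi(s)^{-1}\sum_{j\le s}\varphi(j)/j$, and prove matching hardness for $p$-means with $p>0$. For the entropy, the optimal additive error is one nat [CFJ08].

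For symmetric costs that are not separable, the guarantees we know of concern individual functions. On set cover instances the thresholds are $1-1/e$ for maximum coverage [Fei98], $4$ for min-sum set cover [FLT04], and $(p+1)^{1+1/p}$ for its $\ell_p$ version [BBFT21]. Chakrabarty and Swamy [CS11] add transportation costs to the min-sum objective and obtain larger constants.

We show that a single transformation of the production vector governs all symmetric concave costs. It replaces the function $(1-s)^+$ by $e^{-s}$ in the formula for the output of all but the $k$ largest sources. Up to a factor $1+\varepsilon$, an algorithm can match the transportation cost of any plan while paying the production cost of the transformed plan. It runs in polynomial time when the demands are polynomially bounded. No uniformly better guarantee is possible, for any cost law, unless *P = NP*.

The main step of the algorithm offers production at falling prices, on a schedule read from a guess of the optimal production vector. It builds on the continuous greedy method [CCPV11] and on the time-dependent weighting of [Fel21, HFWK19]. Guessing a sorted vector approximately is familiar from the minimization of symmetric norms [CS19]. Concave costs require a different net, because the small coordinates matter. The *NP*-hardness results rest on the set systems of Feige, Lovász and Tetali [FLT04].

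Section 1 states the problem and the theorems. Section 2 proves the lower bounds, and shows that no finite ratio is possible for arbitrary concave costs given by an oracle. Section 3 contains the algorithm and some special cases. Section 4 lists open problems.

## 1. The Problem and Its Thresholds

In (*PTP*) there are $m\ge2$ sources, sinks with integer demands $b_j\ge0$ of total $B>0$, and an uncapacitated arc of rational unit cost $c_{ij}\ge0$ from each source to each sink. More generally, a *network* is a directed graph with nonnegative rational arc costs, integer capacities and integer demands. Its $m$ sources have no demand and no entering arcs. The capacity of a plant can be modelled by an arc.

Let $\Delta=\{x\in\mathbf R^m_+:\sum_i x_i=B\}$, and let $z(x)$ be the minimum cost of a flow that meets the demands from the supplies $x$. A *plan* is an $x\in\Delta$ for which such a flow exists, and we assume that there is one. The problem is

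$$\min\ g(x)+f(x)+z(x)\qquad\text{over all plans } x .$$

Here $g$ is a *symmetric cost*: a nonnegative concave function on $\Delta$ that is invariant under permutations. The function $f(x)=\sum_i f_i(x_i)$ is a *separable cost*: each $f_i$ is concave and nondecreasing with $f_i(0)=0$. Both are given by evaluation oracles, and the lengths of the values of $f$ count toward the input size. The objective is concave in the flow, so some optimal plan is integral. In (*PTP*), some optimal solution serves each sink from one source.

For an integer $k\ge0$, the *tail* $T_k(x)$ is the sum of all but the $k$ largest entries of $x$. Equivalently,

$$T_k(x)=\min\Big\{\sum_a x_a(1-s_a)^+ : s\ge0,\ \sum_a s_a\le k\Big\}.$$

For real $k\ge0$ define the *exponential tail*

$$E_k(x)=\min\Big\{\sum_a x_a e^{-s_a} : s\ge0,\ \sum_a s_a\le k\Big\}.$$

This is the value of Koopman's problem of allocating search effort [Koo57]. Clearly $T_k\le E_k$. The transformed costs are

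$$\hat g(y)=\sup\{g(x):x\in\Delta,\ T_k(x)\le E_k(y)\text{ for } k=1,2,\dots\},\qquad \hat f(y)=\sum_i\int_0^{y_i}\frac{f_i(u)}{u}\,du .$$

Note that $\hat g\ge g$ and $\hat f\ge f$.

**Theorem 1.1:** Fix $\varepsilon>0$.

(a) Given a network and $f$, a list of integral plans with the following property can be computed in time polynomial in the input size and $B$. For every symmetric cost $g$ and every integral plan $x^*$, the list contains a plan $x$ with

$$g(x)+f(x)+z(x)\le(1+\varepsilon)\big(\hat g(x^*)+\hat f(x^*)+z(x^*)\big).$$

(b) If $f=0$ and $0<\eta<1$, the time can instead be made polynomial in the input size and $1/\eta$. The right side then gains the term $\omega_g(\eta)=\sup\{|g(x)-g(x')|:\|x-x'\|_1\le\eta B\}$.

The algorithm is deterministic for (*PTP*). For general networks it is randomized and succeeds with probability at least $1/2$.

To speak of a threshold we need a cost that is defined for every number of sources. A *cost law* $G$ is a nonnegative concave function of finite probability vectors that is unchanged by permuting entries or appending zeros. Define $\hat G$ as above, with the supremum over probability vectors of all lengths, and let

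$$\rho(G)=\inf\{\rho\ge1:\hat G\le\rho\, G\}\in[1,\infty].$$

For $x\in\Delta$ and an integer $N\ge1$, form $x^{[N]}$ by sorting $x/B$ in nonincreasing order and summing consecutive blocks of $N$ entries. The problem *PTP*$(G)$ has production cost $G(x^{[N]})$, with $N$ part of the input.

The block size has the role of $k$ in maximum $k$-coverage. For example, the law $1+T_1$ charges for the share produced outside the $N$ largest sources. This problem can be solved by enumeration when $N$ is fixed.

Call $G$ *regular* if $G(1)>0$ and, for some constant $K$, all probability vectors $x,x'$ of any length $\ell$ satisfy $|G(x)-G(x')|\le K\ell^K\|x-x'\|_1^{1/K}$.

**Theorem 1.2:** Let $G$ be any cost law.

(a) For every $\rho>\rho(G)$, *PTP*$(G)$ has a $\rho$-approximation algorithm whose time is polynomial in the input size and $B$. If $G$ is regular, the time is polynomial in the input size alone. With randomization, the same holds on all networks.

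(b) For $1\le\rho<\rho(G)$, it is *NP*-hard to approximate *PTP*$(G)$ within $\rho$, even with polynomially bounded demands and two distinct transportation costs.

For separable costs, neither blocks nor restrictions on the demands are needed.

**Theorem 1.3:** (a) On any network, a deterministic algorithm finds a plan $x$ with $f(x)+z(x)\le(1+\varepsilon)\hat f(x^*)+z(x^*)$ for all integral plans $x^*$. Its time is polynomial in the input size and $1/\varepsilon$.

(b) Let $\varphi\not\equiv0$ be concave and nondecreasing on $\mathbf R_+$ with $\varphi(0)=0$, and put

$$\rho(\varphi)=\sup_{s>0}\frac1{\varphi(s)}\int_0^s\frac{\varphi(u)}u\,du .$$

For (*PTP*) with rational demands and production cost $\sum_i\varphi(x_i)$, every ratio above $\rho(\varphi)$ is achievable in polynomial time, and every ratio in $[1,\rho(\varphi))$ is *NP*-hard.

Two elementary facts are used throughout. We write $x^\downarrow$ for $x$ in nonincreasing order, and call $x$ *sorted* if $x=x^\downarrow$.

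**Lemma 1.4:** Let $g$ be a symmetric cost, $x,y\in\Delta$ and $\lambda\ge1$. If $T_k(x)\le\lambda T_k(y)$ for all $k\ge1$, then $g(x)\le\lambda g(y)$. If $T_k(x)\le\lambda E_k(y)$ for all $k\ge1$, then $g(x)\le\lambda\hat g(y)$.

**Proof:** Let $x'=\lambda^{-1}x^\downarrow+(1-\lambda^{-1})(B,0,\dots,0)$. Then $T_k(x')=T_k(x)/\lambda$ for $k\ge1$. Concavity and nonnegativity give $g(x')\ge g(x)/\lambda$, which proves the second statement. Under the first hypothesis $x'$ majorizes $y$. So $y$ is a convex combination of permutations of $x'$ [MO79], and $g(y)\ge g(x')$. □

The second fact is summation by parts. For sorted $x$ and $0=\nu_0\le\nu_1\le\dots\le\nu_m$,

$$\sum_{a=1}^m\nu_ax_a=\sum_{k=0}^{m-1}(\nu_{k+1}-\nu_k)\,T_k(x). \tag{1.1}$$

## 2. The Limits of Approximation for (*PTP*)

### 2.1 A Hard Instance for Every Production Profile

We use the following theorem of Feige, Lovász and Tetali [FLT04], which builds on [Fei98]. See also the proof of Theorem 3 in [CD08].

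**Theorem 2.1:** ([FLT04]) Fix $\zeta>0$, $\ell$ and $N_0$. Given a family of subsets of an $n$-element set and an integer $N\ge N_0$, it is *NP*-hard to distinguish between the following cases:

(i) some $N$ of the subsets, each of size $n/N$, partition the elements;

(ii) for every $k\le\ell N$, any $k$ subsets cover at most a fraction $1-(1-1/N)^k+\zeta$ of the elements.

**Lemma 2.2:** Fix a rational probability vector $y$ with positive entries, $0<\varepsilon<1$, $\ell$ and $N_0$. Consider instances of (*PTP*) with polynomially bounded demands and $c_{ij}\in\{0,M\}$, where $M>0$ is arbitrary, together with an integer $N\ge N_0$. It is *NP*-hard to distinguish between the following cases:

(i) there is a plan with $z(x)=0$ whose positive entries are the numbers $By_a/N$, each taken $N$ times;

(ii) every plan with $z(x)=0$ has $T_k(x)\ge(1-\varepsilon)B\,E_{k/N}(y)$ for all integers $k\le\ell N$.

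**Proof:** Apply Theorem 2.1 with $\zeta=\varepsilon e^{-\ell}/2$. Increase $N_0$ so that $(1-1/N)^k\ge(1-\varepsilon/2)e^{-k/N}$ whenever $N\geq N_0$ and $k\le\ell N$.

Let $Q$ be a common denominator of $y$, and take one disjoint copy of the set system for each entry $y_a$. The subsets are the sources. Each element of copy $a$ is a sink of demand $Qy_a$, so $B=Qn$. Shipping from a subset to one of its own elements is free, and every other shipment costs $M$ per unit.

In case (i) of Theorem 2.1, use the partition in every copy. In case (ii), let $z(x)=0$, and suppose that $k_a$ of the $k$ largest sources lie in copy $a$. Then

$$T_k(x)\ge B\sum_a y_a\big((1-1/N)^{k_a}-\zeta\big)\ge(1-\varepsilon)B\sum_a y_ae^{-k_a/N}\ge(1-\varepsilon)B\,E_{k/N}(y).\qquad\square$$

### 2.2 The Thresholds Cannot Be Improved

**Proof of Theorem 1.2(b):** Since $\rho<\rho(G)$, there are probability vectors $y$ and $x^\circ$ with $T_k(x^\circ)\le E_k(y)$ for all $k$ and $G(x^\circ)>\rho\,G(y)$. Delete the zero entries of $y$, and let $\ell$ be the length of $x^\circ$. Choose $\varepsilon$ so small that

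$$(1-\varepsilon)^2G(x^\circ)>\rho(1+\varepsilon)G(y).$$

Choose a rational probability vector $y'$ with $(1-\varepsilon)y\le y'\le(1+\varepsilon)y$. Apply Lemma 2.2 to $y'$, with $M>G(x^\circ)$, and use $N$ as the block size.

In case (i) there is a plan with $z(x)=0$ for which $x^{[N]}$ is $y'$, up to order and zeros. By Lemma 1.4 it costs $G(y')\le(1+\varepsilon)G(y)$.

In case (ii) take an integral optimal plan $x$. If $z(x)>0$, its cost is at least $M$. Otherwise, for $k\le\ell$,

$$T_k(x^{[N]})=T_{kN}(x)/B\ge(1-\varepsilon)E_k(y')\ge(1-\varepsilon)^2T_k(x^\circ).$$

For $k>\ell$ we have $T_k(x^\circ)=0$. By Lemma 1.4 the cost is at least $(1-\varepsilon)^2G(x^\circ)$. The optimal values in the two cases are therefore separated by a factor greater than $\rho$. □

**Proof of the hardness in Theorem 1.3(b):** Let $1\le\rho<\rho(\varphi)$. Substituting $u=se^{-\tau}$ and using continuity, we find a rational $s>0$, integers $\ell,N_0$ and $\varepsilon>0$ such that

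$$I:=(1-\varepsilon)\int_{1/N_0}^{\ell}\varphi(se^{-\tau})\,d\tau>\rho\,\varphi(s).$$

Apply Lemma 2.2 to $y=(1)$ and scale the demands so that $B=Ns$. Take $M$ so large that serving one sink over a costly arc costs more than $NI$. In case (i) the optimum is at most $N\varphi(s)$.

In case (ii), define $x^\circ_k=B(e^{-(k-1)/N}-e^{-k/N})$ for $2\le k\le\ell N$, and let $x_1^\circ$ be the rest of $B$. This vector is sorted, $T_k(x^\circ)\le Be^{-k/N}$, and $x^\circ_k\ge se^{-k/N}$ for $1\le k\le\ell N$. After padding with zeros, Lemma 1.4 shows that every plan with $z(x)=0$ has

$$\sum_i\varphi(x_i)\ge(1-\varepsilon)\sum_{k=1}^{\ell N}\varphi(se^{-k/N})\ge NI .$$

Hence the optimum is at least $NI>\rho N\varphi(s)$. □

### 2.3 Arbitrary Concave Costs

Some assumption beyond concavity is necessary. The proof is a hidden-set argument of the kind used in [SF11].

**Proposition 2.3:** For positive concave production costs given by an evaluation oracle, no algorithm with $2^{o(m)}$ queries achieves a ratio bounded by a function of $m$ with probability at least $1/2$.

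**Proof:** Take an even number $n$ of sinks with unit demand, and $m=2n$ sources. Sink $j$ is served free of charge by sources $2j-1$ and $2j$, and at cost $M$ by the others. Let $H$ contain one source from each pair, chosen uniformly and independently. Put

$$g_0(x)=1+M\,T_{n/2}(x),\qquad g_H(x)=\min\Big\{g_0(x),\,1+12M\sum_{i\in H}x_i\Big\}.$$

Both are concave. The optimum under $g_H$ is $1$. Under $g_0$ every plan costs at least $Mn/2$, since $n/2$ sources can ship at most $n/2$ units free of charge.

Fix $x$. Let $A$ index its $n/2$ largest entries, and let $\mu$ be the least of these. Then $T_{n/2}(x)\le3n\mu/2$, so $g_H(x)=g_0(x)$ whenever $|A\cap H|\ge n/8$. By Hoeffding's inequality this condition fails with probability at most $e^{-n/16}$.

Run the algorithm on $g_0$, and count its output as one more query. With probability $1-o(1)$, the run on $g_H$ is identical and its output costs at least $Mn/2$. Since $M$ is arbitrary, the proposition follows. □

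## 3. An Algorithm That Attains the Thresholds

Throughout this section $0<\varepsilon\le1/10$ and $0<\eta\le1/2$ are rational. We prove bounds with factors $1+O(\varepsilon)$, and the theorems follow by rescaling $\varepsilon$.

We first make $f$ piecewise linear, as in [MS12]. Interpolate $f_i$ at the integers $j_0=0$ and $j_{l+1}=\max\{j_l+1,\lfloor(1+\varepsilon)j_l\rfloor\}$, stopping at $B$, and multiply the interpolant by $1+\varepsilon$. The result is at least $f_i$ at the integers and at most $(1+\varepsilon)f_i$ everywhere.

After this replacement and a scaling of the objective, we may assume that the arc costs are integers. We may also assume that $f_i$ is the minimum of polynomially many *pieces* $\alpha+\beta u$ with integers $\alpha,\beta\ge0$. The first piece is $f_i(1)u$, and it has the largest slope. Let $\Lambda=\max_i f_i(1)$.

### 3.1 A Problem Parametrized by Prices

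For a price vector $p\in\mathbf R^m_+$, let

$$\pi(p)=\min\{p\cdot x+z(x): x\text{ a plan}\}.$$

One minimum cost flow computation gives $\pi(p)$ and an integral minimizer. The following property is classical (see [Top78]).

**Lemma 3.1:** The function $\pi$ is nondecreasing, and $\pi(p\vee p')+\pi(p\wedge p')\ge\pi(p)+\pi(p')$.

**Proof:** Monotonicity is clear. We may take all capacities to be finite. By linear programming duality, $\pi(p)$ is the maximum of

$$\sum_j b_j\lambda_j-\sum_{\text{arcs }(j,j')}\mathrm{cap}_{jj'}\,(\lambda_{j'}-\lambda_j-c_{jj'})^+$$

over node potentials with $\lambda_i\le p_i$ at the sources. Each term is linear or is a concave function of a difference, so this objective is supermodular. If $\lambda,\lambda'$ are optimal for $p,p'$, then $\lambda\vee\lambda'$ and $\lambda\wedge\lambda'$ are feasible for $p\vee p'$ and $p\wedge p'$. □

Fix weights $v=(v_1,\dots,v_{m-1})\ge0$ and write $v\cdot T(x)=\sum_{k=1}^{m-1}v_kT_k(x)$. Put $w_t=v_1+\dots+v_{t-1}$ for $1\le t\le m$, and $W=w_m$.

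An *offer* $e$ consists of a source $i$, a *rank* $t\in\{1,\dots,m\}$ and a piece $\alpha+\beta u$ of $f_i$. Its *price* is $w_t+\beta$ and its *charge* is $\alpha(e)=\alpha$. The *default* offer at $i$ has rank $m$ and uses the first piece, so its charge is zero.

For a set $S$ of offers, let $p_i(S)$ be the least price at $i$ among $S$ and the default. Let $V(S)=\pi(p(S))$, and let $\alpha(S)$ be the total charge.

We have $p(S\cup S')=p(S)\wedge p(S')$ and $p(S\cap S')\ge p(S)\vee p(S')$. By Lemma 3.1, $V$ is nonincreasing and supermodular. Thus the saving $V(S)-V(S+e)$ can only shrink as $S$ grows, and for every set $O$ of offers

$$V(S)-V(S\cup O)\le\sum_{e\in O}\big(V(S)-V(S+e)\big). \tag{3.1}$$

**Lemma 3.2:** Suppose that $S$ contains at most one offer of each rank $t<m$, and that the plan $x$ attains $V(S)$. Then $v\cdot T(x)+f(x)+z(x)\le V(S)+\alpha(S)$.

**Proof:** Let the offer that determines $p_i(S)$ have rank $t_i$ and piece $\alpha_i+\beta_iu$. Then $f(x)\le\alpha(S)+\sum_i\beta_ix_i$. For $k<m$, at most $k$ sources have $t_i\le k$. Hence

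$$\sum_iw_{t_i}x_i=\sum_kv_k\sum_{i:\,t_i>k}x_i\ge v\cdot T(x).$$

Since $V(S)=z(x)+\sum_i(w_{t_i}+\beta_i)x_i$, the lemma follows. □

### 3.2 A Short List of Profiles

The algorithm needs all tails of an optimal plan up to a factor close to one. There are few possibilities, because the tails form a convex sequence.

**Lemma 3.3:** One can list a set $Y\subseteq\Delta$ of at most $(m/\varepsilon)(1/\eta)^{O(1/\varepsilon)}$ sorted vectors, in polynomial time per vector, such that for each $x\in\Delta$ some $y\in Y$ satisfies

$$T_k(x)\le T_k(y)\quad\text{and}\quad E_k(y)\le(1+\varepsilon)^2E_k(x)+\eta B\qquad\text{for all }k .$$

**Proof:** Let $\lambda_l=B(1+\varepsilon)^{-l}$, and let $L$ be the least index with $\lambda_L\le\eta B$. Extend $k\mapsto T_k(x)$ by linear interpolation to a convex function on $[0,m]$. For $0\le l\le L+1$, let $\kappa_l$ be the point where this function equals $\lambda_l$. For $l\le L$ put $d_l=\kappa_{l+1}-\kappa_l$.

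Convexity gives $d_{l-1}\le(1+\varepsilon)d_l\le2d_l$. Also $d_L\le m$, and $d_0\ge\varepsilon/2$ because no slope exceeds $B$ in absolute value. Let $h_l$ be the integer power of two with $h_l\le d_l<2h_l$. Let $\mu_l$ be the least multiple of $h_l$ that is at least $\kappa_l$. Then $\mu_0=0$ and $\kappa_l\le\mu_l<\kappa_{l+1}$.

We count the possible sequences $(h_l,\mu_l)_{l=0}^L$. Since $h_{l-1}\le2h_l$, the integers $l+\log_2h_l$ are nondecreasing. They lie between $\log_2(\varepsilon/4)$ and $L+\log_2m$, so there are $O(4^Lm/\varepsilon)$ choices for $(h_l)$. Moreover

$$0<\mu_l-\mu_{l-1}<d_{l-1}+h_l<5h_l ,$$

which leaves at most five choices for each $\mu_l$. We enumerate the $O(20^Lm/\varepsilon)$ sequences that obey these restrictions.

For each sequence and each $k<m$, put $U_k=\lambda_l$, where $l$ is the largest index with $\mu_l\le k$. Put $U_m=0$. The greatest convex minorant of $U_0,\dots,U_m$ is nonnegative, starts at $B$ and ends at $0$. It is therefore the tail sequence of a sorted $y\in\Delta$, which we place in $Y$.

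Consider the sequence that comes from $x$. We have $T_k(x)\le U_k$ because $k\ge\kappa_l$. If $l<L$, then $k<\mu_{l+1}<\kappa_{l+2}$, and so $U_k\le(1+\varepsilon)^2T_k(x)$. If $l=L$, then $U_k\le\eta B$. Since the tails of $x$ form a convex minorant of $U$,

$$T_k(x)\le T_k(y)\le(1+\varepsilon)^2T_k(x)+\eta B .$$

Finally, $E_k(x^\downarrow)$ is attained by a nonincreasing vector $s$. Applying (1.1) with $\nu_a=e^{-s_a}\le1$ to both $y$ and $x^\downarrow$ gives the bound on $E_k(y)$. □

### 3.3 Offers at Falling Prices

Fix a sorted $y\in\Delta$ and weights $v$. Put

$$D=\lceil m/\varepsilon\rceil,\qquad\delta=1/D,\qquad q=1/(1+\delta).$$

We shall use the identity $\sum_{r\ge n}\delta q^{r+1}=q^n$.

**The schedule.** Order the pairs $(a,r)$, with $1\le a\le m$ and $r=0,1,2,\dots$, by nonincreasing $y_aq^r$. Break ties in favor of the smaller $a$. The first $D$ pairs receive rank $t(a,r)=1$, the next $D$ receive rank $2$, and so on up to rank $m-1$. All other pairs receive rank $m$.

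For $k<m$, let $n_a(k)$ be the number of pairs $(a,r)$ of rank at most $k$. Then $t(a,r)>k$ exactly when $r\ge n_a(k)$, and $n_1(k)\ge\dots\ge n_m(k)$. We claim that

$$\bar E_k:=\sum_ay_aq^{n_a(k)}\le e^{\varepsilon}E_k(y). \tag{3.2}$$

To see this, give $(a,r)$ the mass $\delta y_aq^{r+1}$. Then $\bar E_k$ is the mass left after the $kD$ heaviest pairs are removed. Let $s$ attain $E_k(y)$. There are at most $kD$ pairs with $r<\lfloor s_aD\rfloor$, so $\bar E_k\le\sum_ay_aq^{\lfloor s_aD\rfloor}$. Since $\ln(1+\delta)\ge\delta-\delta^2/2$ and $s_a\le m-1$,

$$q^{\lfloor s_aD\rfloor}\le e^{-s_a+\delta(1+s_a/2)}\le e^{\varepsilon}e^{-s_a}.$$

This proves (3.2).

**The procedure.** Let $R$ be the least integer with $R\ge mD$ and $q^R\le\eta/2$. Every pair with $r\ge R$ has rank $m$.

A *pool* is a finite family of offers, repetitions allowed, each labelled with a probability. It defines a random set $S$ that contains its members independently. Relative to the current pool, the *score* of an offer $e$ in round $r$ is

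$$q^{r+1}\,\mathbb E\big[V(S)-V(S+e)\big]-\alpha(e).$$

```
Procedure Descend(y, v)

begin
1   start with the empty pool;
    for r = R-1 down to 0 do
    begin
2      for each a with t(a,r) < m do
          add an offer of rank t(a,r) of highest score, labelled δ;
3      add an offer of rank m of highest score, labelled 1;
    end;
4   for t = 1 to m-1 do
       replace the D offers of rank t by one of them, labelled 1,
       chosen to minimize the expectation of V(S) + α(S);
5   return an integral plan that attains V(S) for the final set S;
end;
```

Figure 1: Procedure **Descend**

The choices in lines 2–4 compare expected values of $V$ under different pools. It suffices to know each such value within

$$\xi=\frac{\eta B(W+\Lambda)}{12R},$$

and each choice is then within $2\xi$ of the best.

For (*PTP*), even with some arcs deleted, the expectations can be computed exactly. In that case $V(S)=\sum_jb_j\min_i(p_i(S)+c_{ij})$, and the distribution of each minimum is obtained by sorting the offers. On a general network, $V$ takes its values in an interval of length $B(W+\Lambda)$. By Hoeffding's inequality, $O(R^2\eta^{-2}\log(1/\zeta))$ samples give the required accuracy with probability $1-\zeta$. We assume for now that all estimates are accurate.

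**Theorem 3.4:** Let $x$ be the plan returned by **Descend**$(y,v)$. For every plan $x^*$ with $T_k(x^*)\le T_k(y)$ for all $k$,

$$v\cdot T(x)+f(x)+z(x)\le v\cdot\bar E+(1+\varepsilon)\hat f(x^*)+z(x^*)+\eta B(W+\Lambda).$$

**Proof:** For the analysis, number the sources so that $x^*$ is sorted. Let $e_{a,r}$ be the offer at source $a$ that has rank $t(a,r)$ and whose piece agrees with $f_a$ at the point $q^{r+1}x_a^*$. Let $O_r=\{e_{1,r},\dots,e_{m,r}\}$. Using the plan $x^*$ in the definition of $V(O_r)$ gives

$$q^{r+1}V(O_r)+\alpha(O_r)\le q^{r+1}\Big(z(x^*)+\sum_ax_a^*w_{t(a,r)}\Big)+\sum_af_a(q^{r+1}x_a^*). \tag{3.3}$$

Let $F_r$ be the expectation of $V(S)$ after round $r$, and put $F_R=V(\emptyset)$. Let $K_r$ be the expected charge added in round $r$.

**Claim 1:** $\;q^rF_r+K_r\le q^{r+1}F_{r+1}+\delta\big(q^{r+1}V(O_r)+\alpha(O_r)\big)+4\xi$.

**Proof:** The quantity $q^{r+1}(F_{r+1}-F_r)-K_r$ is the sum, over the offers added in round $r$, of the label times the score at the time of addition. Let $\sigma_a$ be the score of $e_{a,r}$ at the end of the round. By supermodularity, its score was at least $\sigma_a$ throughout the round.

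An index $a$ treated in line 2 therefore contributes at least $\delta(\sigma_a-2\xi)$. In line 3 the highest score is nonnegative, because a default offer has score zero. It is also at least $\sigma_a$ whenever $t(a,r)=m$. Since $m\delta\le1$, line 3 contributes at least $\delta\sum_{a:\,t(a,r)=m}\sigma_a-2\xi$.

Adding these contributions, and using (3.1) and $V(S\cup O_r)\le V(O_r)$, we get

$$q^{r+1}(F_{r+1}-F_r)-K_r\ge\delta\sum_a\sigma_a-4\xi\ge\delta\Big(q^{r+1}\big(F_r-V(O_r)\big)-\alpha(O_r)\Big)-4\xi .$$

The claim follows from $(1+\delta)q^{r+1}=q^r$. □

**Claim 2:** Before line 4,

$$\mathbb E[V(S)+\alpha(S)]\le v\cdot\bar E+(1+\varepsilon)\hat f(x^*)+z(x^*)+q^RB\Lambda+4R\xi .$$

**Proof:** Sum Claim 1 over $r<R$ and apply (3.3). The boundary term satisfies

$$q^RF_R\le\sum_{r\ge R}\delta q^{r+1}\big(z(x^*)+BW\big)+q^RB\Lambda ,$$

and $w_{t(a,r)}=W$ for $r\ge R$. Hence $F_0+\sum_rK_r$ is at most

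$$z(x^*)+\sum_ax_a^*\sum_{r\ge0}\delta q^{r+1}w_{t(a,r)}+\sum_a\sum_{r\ge0}\delta f_a(q^{r+1}x_a^*)+q^RB\Lambda+4R\xi .$$

The weight $v_k$ occurs in $w_{t(a,r)}$ exactly when $r\ge n_a(k)$. So the second term equals $\sum_kv_k\sum_ax_a^*q^{n_a(k)}$. The coefficients $q^{n_a(k)}$ are nondecreasing in $a$. By (1.1) and the hypothesis on the tails, this term is at most $v\cdot\bar E$.

For the third term, monotonicity of $f_a$ gives

$$\ln(1+\delta)\sum_{r\ge0}f_a(q^{r+1}x_a^*)\le\int_0^\infty f_a(e^{-\tau}x_a^*)\,d\tau=\int_0^{x_a^*}\frac{f_a(u)}u\,du .$$

It remains to note that $\delta/\ln(1+\delta)\le1+\delta\le1+\varepsilon$. □

**Claim 3:** Each replacement in line 4 increases $\mathbb E[V(S)+\alpha(S)]$ by at most $2\xi$.

**Proof:** The pool has exactly $D$ offers of rank $t$, each labelled $1/D$. Fix the outcome of all other offers. By (3.1), the expected joint saving of these $D$ offers is at most the average of their individual savings. Their expected total charge is the average of their charges. So keeping one of them, chosen uniformly, does not increase the expectation. The best choice does at least as well, and the estimates lose at most $2\xi$. □

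The total error is at most $q^RB\Lambda+6R\xi\le\eta B(W+\Lambda)$. The final set has one offer of each rank below $m$, and Lemma 3.2 completes the proof of the theorem. □

**Proof of the upper bounds in Theorem 1.3:** Take $v=0$ and give every pair rank $m$. The proof of Theorem 3.4 still applies, with lines 2 and 4 omitted. All labels are now $1$, so no sampling is needed and the time is polynomial in $\log(1/\eta)$. With $\eta=\varepsilon/(B(1+\Lambda))$ we obtain

$$f(x)+z(x)\le(1+\varepsilon)\hat f(x^*)+z(x^*)+\varepsilon .$$

Let $x^*$ be integral. If $\hat f(x^*)>0$, then $\hat f(x^*)\ge f(x^*)\ge1$, and the last term is absorbed in the first. Otherwise it can be dropped by integrality. This proves (a). For (b), scale the demands to integers and use $\hat f\le\rho(\varphi)f$. □

### 3.4 The Complete Algorithm

Procedure **Descend** controls one linear combination of the tails. We now vary $v$ by the standard projected subgradient rule, so that all tails are controlled on average. Since $g$ is concave, control on average is enough.

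Let $C_{\max}$ be $B$ times the sum of $1$, $\Lambda$ and all arc costs. It bounds $\hat f(x)+z(x)$ for every plan. Let $J=\lceil12m/(\varepsilon\eta^2)\rceil$.

```
Algorithm Candidates

begin
   for each power of two C with 1/4 ≤ C ≤ Cmax, and each y in Y, do
   begin
1     in a fresh copy of the instance, delete all arcs of cost > 2C;
      for each i with f_i(1) > 2C, delete the arcs leaving i and set f_i = 0;
      if no plan remains, skip this pair (C, y);
2     v ← 0;  γ ← εC/(2mB²);
      for s = 1 to J do
      begin
3        x ← Descend(y, v);  add x to the list;
4        v_k ← max{0, v_k + γ(T_k(x) - Ē_k - ηB)}  for k = 1,...,m-1;
      end;
   end;
end;
```

Figure 2: Algorithm **Candidates**

**Theorem 3.5:** Suppose that $f=0$ or $\eta\le\varepsilon/B$. For every integral plan $x^*$ there is a pair $(C,y)$ whose $J$ plans satisfy

$$\operatorname{avg}\,(f+z)\le(1+4\varepsilon)\big(\hat f(x^*)+z(x^*)\big),$$

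$$\operatorname{avg}\,T_k\le(1+4\varepsilon)E_k(x^*)+4\eta B\qquad(1\le k<m).$$

**Proof:** Let $y$ be the vector that Lemma 3.3 provides for $x^*$. Put $P=\hat f(x^*)+z(x^*)$, which is either $0$ or at least $1$. Choose $C=1/4$ if $P=0$, and otherwise choose $C$ with $C\le P<2C$.

An integral optimal flow for $x^*$ uses no arc deleted in line 1. So $x^*$ remains a plan, with the same value $P$. A plan of the reduced instance costs no more in the original instance. We may therefore work in the reduced instance, where $\eta B\Lambda\le2\varepsilon C$.

Let $v^s$ and $x^s$ be the weights and the plan in step $s$. Put $\psi_s=f(x^s)+z(x^s)$ and $u_k^s=T_k(x^s)-\bar E_k-\eta B$. Since $W=\sum_kv_k$, Theorem 3.4 gives

$$v^s\cdot u^s+\psi_s\le(1+\varepsilon)P+2\varepsilon C .$$

Put $A=(1+\varepsilon)P+3\varepsilon C$, so that $A\le3C$. As $|u_k^s|\le2B$, we have $\gamma^2\|u^s\|_2^2\le2\gamma\varepsilon C$. Hence

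$$\|v^{s+1}\|_2^2\le\|v^s+\gamma u^s\|_2^2\le\|v^s\|_2^2+2\gamma(A-\psi_s).$$

Summing over $s$ yields

$$0\le\|v^{J+1}\|_2^2\le2\gamma J\,(A-\operatorname{avg}\psi_s)\le6\gamma JC .$$

Thus $\operatorname{avg}\psi_s\le A$, which is the first assertion when $P>0$. When $P=0$, all arc costs and all $f_i$ vanish in the reduced instance, so every $\psi_s$ is zero.

The update rule gives $v_k^{J+1}\ge\gamma\sum_su_k^s$. Consequently

$$\operatorname{avg}u_k^s\le\sqrt{6C/(\gamma J)}\le\eta B .$$

By (3.2) and Lemma 3.3,

$$\operatorname{avg}T_k\le\bar E_k+2\eta B\le e^\varepsilon\big((1+\varepsilon)^2E_k(x^*)+\eta B\big)+2\eta B .$$

This implies the second assertion. □

**Proof of Theorem 1.1:** For fixed $\varepsilon$, the algorithm runs in time polynomial in the input size and $1/\eta$. It never evaluates $g$. On a general network, choose the failure probability of each estimate so that all are accurate with probability at least $1/2$.

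(a) Take $\eta=\varepsilon^2/B$, and consider the $J$ plans of Theorem 3.5. Let $k_0$ be the least $k\in\{1,\dots,m-1\}$ with $E_k(x^*)<\varepsilon$, and let $k_0=m$ if there is none. Then $\operatorname{avg}T_{k_0}\le2\varepsilon$. Tails of integral plans are integers, so at most a fraction $2\varepsilon$ of the plans have $T_{k_0}>0$. Disregard those plans.

The remaining plans have $T_k=0$ for $k\ge k_0$. For $k<k_0$ we have $4\eta B\le4\varepsilon E_k(x^*)$. Put $\lambda=(1+8\varepsilon)/(1-2\varepsilon)$. The averages over the remaining plans satisfy

$$\operatorname{avg}T_k\le\lambda E_k(x^*)\quad\text{for all }k\ge1,\qquad\operatorname{avg}\,(f+z)\le\lambda\big(\hat f(x^*)+z(x^*)\big).$$

Sort each of these plans, and let $\bar x$ be the average of the sorted vectors. Then $T_k(\bar x)=\operatorname{avg}T_k$. Symmetry, concavity and Lemma 1.4 give

$$\operatorname{avg}g\le g(\bar x)\le\lambda\hat g(x^*).$$

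Some plan has total cost at most the average, which proves (a).

(b) Run the algorithm with $\eta/8$ in place of $\eta$, and form $\bar x$ from all $J$ plans. Move the amount $\min\{\eta B/2,\,T_1(\bar x)\}$ to the first entry of $\bar x$, emptying the last entries first. The resulting vector $x'$ has $\|x'-\bar x\|_1\le\eta B$, and for $k\ge1$

$$T_k(x')=(T_k(\bar x)-\eta B/2)^+\le(1+4\varepsilon)E_k(x^*).$$

Hence $\operatorname{avg}g\le g(\bar x)\le(1+4\varepsilon)\hat g(x^*)+\omega_g(\eta)$, and we conclude as before. □

**Proof of Theorem 1.2(a):** Let $g(x)=G(x^{[N]})$, and recall that $T_k(x^{[N]})=T_{kN}(x)/B$.

First, $g$ is a symmetric cost. Each $T_{kN}$ is concave, so the block vector of a convex combination has tails at least those of the same combination of the block vectors. Concavity of $g$ then follows from Lemma 1.4 and the concavity of $G$.

Next, $E_{kN}(y)\le B\,E_k(y^{[N]})$, as one sees by giving the value $s_a$ to every source in block $a$. So if $T_k(x)\le E_k(y)$ for all $k$, then $T_k(x^{[N]})\le E_k(y^{[N]})$ for all $k$. Therefore

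$$\hat g(y)\le\hat G(y^{[N]})\le\rho(G)\,g(y).$$

Apply Theorem 1.1(a) to an integral optimal plan. The cheapest plan in the list is within a factor $(1+\varepsilon)\rho(G)$ of the optimum.

Now let $G$ be regular. Sorting and summing blocks do not increase $\ell_1$ distances, so $\omega_g(\eta)\le Km^K\eta^{1/K}$. This is at most $\varepsilon G(1)$ for some $\eta$ with $1/\eta$ polynomial in $m$. By Lemma 1.4 every plan costs at least $G(1)$. Theorem 1.1(b) thus gives the ratio $(1+\varepsilon)\rho(G)+\varepsilon$ in polynomial time. □

### 3.5 Some Special Cases

The following bounds hold in polynomial time on all networks, with arbitrary integer demands. The last one uses randomization on networks other than those of (*PTP*).

*Power laws.* For $\sum_ix_i^\theta$ with $0<\theta<1$, the threshold is $1/\theta$. In particular it is $2$ for square-root costs.

*Fixed charges.* If $f_i$ is a multiple of $\min\{u,1\}$, then $\hat f\le(1+\ln B)f$. Only the fixed charges incur the logarithmic factor, as in [You00] for the uncapacitated case.

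*Entropy.* For $f_i(u)=(u/B)\ln(eB/u)$, the cost $f(x)$ is one plus the entropy of $x/B$, and $\hat f=f+1\le2+\ln m$. By Theorem 1.3(a), entropy plus transportation cost can be minimized within an additive error $1+\varepsilon$. This is optimal already for set cover instances [CFJ08].

*Min-sum costs.* Let $G(y)=\sum_a a\,y_a^\downarrow=\sum_{k\ge0}T_k(y)$, which is regular. For sorted $y$ and real $k>0$, take

$$s_a=\int_{a-1}^a2\ln^+\!\frac{k}{2u}\,du .$$

Then $\sum_as_a\le k$, and Jensen's inequality gives $e^{-s_a}\le\int_{a-1}^a\min\{1,4u^2/k^2\}\,du$. Integrating over $k$,

$$\hat G(y)\le1+\int_0^\infty E_k(y)\,dk\le1+4\sum_a(a-\tfrac12)y_a\le4G(y).$$

So min-sum set cover remains approximable within $4+\varepsilon$ when arbitrary transportation costs and capacities are added, and $4$ is optimal [FLT04]. This settles the ratio for the uniform minimum-latency facility location problem of [CS11] when opening costs are zero.

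## 4. Open Problems

For laws that are not regular, our running time depends polynomially on $B$. We do not know whether $\rho(G)$ remains the threshold for every law when the demands are written in binary. Nor do we know whether the symmetric case on capacitated networks can be derandomized.

Theorem 3.5 bounds the tails and the transportation cost on average over several plans. Can a single plan that meets all these bounds be found in polynomial time? That would extend Theorem 1.1 to Schur-concave costs and to hard budgets on transportation.

Finally, the instances of Section 2 violate the triangle inequality. The exact threshold of a given law under metric transportation costs is not determined here.

## References

[BBFT21] N. Bansal, J. Batra, M. Farhadi and P. Tetali, "Improved Approximations for Min Sum Vertex Cover and Generalized Min Sum Set Cover," *Proc. SODA* (2021); arXiv:2007.09172.

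[BKP01] J. Bar-Ilan, G. Kortsarz and D. Peleg, "Generalized Submodular Cover Problems and Applications," *Theoretical Computer Science*, 250:179–200 (2001).

[CCPV11] G. Calinescu, C. Chekuri, M. Pál and J. Vondrák, "Maximizing a Monotone Submodular Function Subject to a Matroid Constraint," *SIAM Journal on Computing*, 40:1740–1766 (2011).

[CD08] J. Cardinal and C. Dumeunier, "Set Covering Problems with General Objective Functions," arXiv:0802.2184 (2008).

[CFJ08] J. Cardinal, S. Fiorini and G. Joret, "Tight Results on Minimum Entropy Set Cover," *Algorithmica*, 51:49–60 (2008).

[CS11] D. Chakrabarty and C. Swamy, "Facility Location with Client Latencies: Linear-Programming Based Techniques for Minimum-Latency Problems," *Proc. IPCO* (2011); arXiv:1009.2452.

[CS19] D. Chakrabarty and C. Swamy, "Approximation Algorithms for Minimum Norm and Ordered Optimization Problems," *Proc. STOC* (2019); arXiv:1811.05022.

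[Fei98] U. Feige, "A Threshold of ln n for Approximating Set Cover," *Journal of the ACM*, 45:634–652 (1998).

[Fel21] M. Feldman, "Guess Free Maximization of Submodular and Linear Sums," *Algorithmica*, 83:853–878 (2021).

[FLT04] U. Feige, L. Lovász and P. Tetali, "Approximating Min Sum Set Cover," *Algorithmica*, 40:219–234 (2004).

[HFWK19] C. Harshaw, M. Feldman, J. Ward and A. Karbasi, "Submodular Maximization beyond Non-negativity: Guarantees, Fast Algorithms, and Applications," *Proc. ICML* (2019).

[HH93] D. S. Hochbaum and S.-P. Hong, "On the Complexity of the Production-Transportation Problem," Manuscript (1993); journal version in *SIAM Journal on Optimization*, 6:250–264 (1996).

[HMM03] M. Hajiaghayi, M. Mahdian and V. S. Mirrokni, "The Facility Location Problem with General Cost Functions," *Networks*, 42:42–47 (2003).

[Hoc82] D. S. Hochbaum, "Heuristics for the Fixed Cost Median Problem," *Mathematical Programming*, 22:148–162 (1982).

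[Koo57] B. O. Koopman, "The Theory of Search III: The Optimum Distribution of Searching Effort," *Operations Research*, 5:613–626 (1957).

[MO79] A. W. Marshall and I. Olkin, *Inequalities: Theory of Majorization and Its Applications*, Academic Press (1979).

[MS12] T. L. Magnanti and D. Stratila, "Separable Concave Optimization Approximately Equals Piecewise-Linear Optimization," arXiv:1201.3148 (2012).

[SF11] Z. Svitkina and L. Fleischer, "Submodular Approximation: Sampling-Based Algorithms and Lower Bounds," *SIAM Journal on Computing*, 40:1715–1737 (2011).

[TDG93] H. Tuy, N. D. Dan and S. Ghannadan, "Strongly Polynomial Time Algorithms for Certain Concave Minimization Problems on Networks," *Operations Research Letters*, 14:99–109 (1993).

[TGMV96] H. Tuy, S. Ghannadan, A. Migdalas and P. Värbrand, "A Strongly Polynomial Algorithm for a Concave Production-Transportation Problem with a Fixed Number of Nonlinear Variables," *Mathematical Programming*, 72:229–258 (1996).

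[Top78] D. M. Topkis, "Minimizing a Submodular Function on a Lattice," *Operations Research*, 26:305–321 (1978).

[You00] N. E. Young, "K-Medians, Facility Location, and the Chernoff-Wald Bound," *Proc. SODA* (2000).
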